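\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{Undetectable Sign Hacking:\\ Sharp Limits for Forging Confounders from Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controls can reverse the sign of a regression coefficient because they are real confounders, or because they were picked from a large pool for that purpose. We determine when the data can tell these cases apart. A hacker with $n$ observations selects $k$ out of $p$ variables of pure Gaussian noise, where $\log\binom pk$ is proportional to $n$. Three concentric ellipsoids describe the outcome: the coefficients that can be reached, those that can be reached undetectably given the published data, and those that can be reached undetectably given the whole pool. We compute all three radii. In the undetectable regions, the hacked data converge in total variation to an honest sample from a linear model whose true coefficient is the hacker's target, so every diagnostic fails. Outside them, explicit tests expose every hack, with vanishing false-alarm probability under any distribution of honest controls. Pools of polynomial size suffice for undetectable hacking, and disclosing the pool does not move the detection boundary once $p\ge n^4$. For general pool distributions, we characterize the pool size needed to forge any exchangeable law of the controls, up to a factor of order $\log k$.
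\end{abstract}

\section{Introduction}

\subsection{Sign reversal as evidence of confounding}

Suppose an exposure looks harmful in a short regression and beneficial once several controls are added. The usual reading is that the controls are confounders and that the long regression is the one to trust. Another possibility is that the controls are unrelated to everything and were chosen because they reverse the sign. A reader who suspects this can ask for the data, and perhaps for all the variables that were examined and discarded. This paper asks how much those requests can accomplish.

\subsection{Producing and detecting sign reversals}

Algebraic conditions for a reversal go back to \citet{leamer}, and \citet{cinelli} quantify how strong a confounder must be to overturn an estimate. \citet{fan} study the largest spurious correlation that a few irrelevant variables can have with a response.

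\citet{huyang} bring these themes together under the name SHAVE (sign hacking with auxiliary variable exploration). They show that, for a fixed sample, a growing pool of auxiliary variables eventually contains one that produces any desired sign pattern with large $t$-statistics. Their theorems do not say how large the pool must be. They also propose \emph{lineup detection}, which compares the suspect variable with other candidates, and evaluate it numerically. They leave open the case of several auxiliary variables acting together.

Tests for $p$-hacking such as those of \citet{simonsohn} and \citet{elliott} use the distribution of $p$-values across many studies. We know of no earlier result that determines when a single hacked regression can be exposed from its own data.

\subsection{Selection as simulation}

Our starting point is that selecting among random variables is a way of simulating a distribution. For a single selected object, this is the idea behind soft covering \citep{wyner,cuff} and approximate rejection sampling \citep{block}. \citet{liu} treat the selection of a pair. In a related spirit, \citet{fukuchi} select \emph{rows} of a dataset to deceive a fairness audit.

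A hacker with a pool of polynomial size must select a growing number of \emph{columns}. The candidate specifications then overlap heavily, and every subset of the selected columns can give the hacker away. We handle these subsets with the spread method of \citet{alweiss} and \citet{frankston}, in the resampling form developed by \citet{tao} and \citet{mossel}.

When the whole pool is disclosed, the problem is related to sparse signal detection \citep{ingster,donoho}. For regression, \citet{itv} obtain sharp boundaries for signals of vanishing strength, and \citet{reeves} treat strong signals by a conditional second moment argument. A sign reversal needs a signal of fixed strength. The hacker is also free to choose the correlations among the forged controls, and this changes the boundary.

\subsection{Undetectable sign hacking}

We obtain four results.
\begin{enumerate}
\item \emph{Reach.} With $e^{Bn}$ specifications drawn from a noise pool, the standardized coefficient vector can be moved by $\sinh B$ and no further. One pass over the pool suffices (Theorem \ref{thm:reach}).
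\item \emph{Forgery in general.} For conditionally i.i.d.\ pools of any distribution, bounds on marginal likelihood ratios determine the pool size needed to imitate an exchangeable law of $k$ controls, up to a factor of order $\log k$ (Theorem \ref{thm:general}).
\item \emph{Concealment.} Up to explicit radii $r_1\ge r_2$, a hack can be made indistinguishable from an honest study, given the published data or the whole pool respectively (Theorem \ref{thm:hide}). No data value is altered.
\item \emph{Detection.} Both radii are sharp (Theorem \ref{thm:detect}). The optimal test on the published data checks whether the strongest controls are too similar in strength.
\end{enumerate}

Section \ref{sec:geom} measures the price of moving a coefficient. Section \ref{sec:hide} presents the results on reach and concealment, Section \ref{sec:num} evaluates the thresholds, and Section \ref{sec:detect} gives the matching tests. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

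\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $P_W$ for the projection onto the columns of $W$, and $M_W=I-P_W$. The order $\preceq$ is the positive semidefinite order. We put $[k]=\{1,\dots,k\}$ and $(k)_j=k(k-1)\cdots(k-j+1)$, and $\mathbf 1$ is a vector of ones. ``With high probability'' means with probability tending to one. Finally,
\[
\psi(\gamma)=\gamma-1-\log\gamma,\qquad r(\lambda)=\frac{\lambda}{2\sqrt{1+\lambda}}=\sinh\Big(\tfrac12\log(1+\lambda)\Big).
\]

\section{A geometric perspective on the price of a sign change}\label{sec:geom}

Let $x\in\R^q$, $d=q+1$ and $w=(x',y)'\sim N(0,\Omega)$, with $\Omega$ positive definite. Write $y=x'\beta+e$, where $e$ is independent of $x$, $\Cov(x)=\Sigma$ and $\operatorname{Var}(e)=\sigma^2$. We measure the displacement of a coefficient vector $\alpha$ by
\[
\Delta(\alpha)=\sigma^{-1}\big\{(\alpha-\beta)'\Sigma(\alpha-\beta)\big\}^{1/2}.
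\]
For a sign pattern $\omega\in\{-1,1\}^q$, put $\Delta_\omega=\inf\{\Delta(\alpha):\sgn\alpha=\omega\}$.

For a positive definite $d\times d$ matrix $H$, let $\alpha(H)=H_{xx}^{-1}H_{xy}$. If controls $v$ are jointly Gaussian with $w$ and $H=\Cov(w\mid v)$, then $\alpha(H)$ is the coefficient on $x$ in the regression of $y$ on $(x,v)$.

\begin{lemma}\label{lem:geom}
\emph{(a)} If $H\preceq\Omega\preceq(1+\lambda)H$, then $\Delta(\alpha(H))\le r(\lambda)$.

\emph{(b)} If $\Delta(\alpha)=r(\lambda)$, there is $a\in\R^d$ with $a'\Omega a=1$ such that $\alpha=\alpha(H)$ for
\begin{equation}\label{eq:H}
H=\Omega-\frac{\lambda}{1+\lambda}\,\Omega aa'\Omega .
\end{equation}
\end{lemma}

\begin{remark}
Part (a) is a form of the Kantorovich--Wielandt inequality. Part (b) says that the controls need to explain only one linear combination $a'w$, however many signs are to change. Such controls share $\arsinh\Delta(\alpha)$ nats of information with $w$. For $q=1$ and $\alpha=0$ this is $\artanh|\operatorname{corr}(x,y)|$, the Wyner common information of a Gaussian pair \citep{xu}.
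\end{remark}

\section{Concealed SHAVE}\label{sec:hide}

The hacker observes $W=(X,Y)\in\R^{n\times d}$ with i.i.d.\ rows $w_i\sim N(0,\Omega)$. The auxiliary pool $X_A=(V_1,\dots,V_p)$ has i.i.d.\ $N(0,I_n)$ columns and is independent of $W$, as in the first simulation of \citet{huyang}. A \emph{rule} is a possibly randomized map from $(W,X_A)$ to a list $S$ of $k$ distinct indices. Let $\hat\alpha(S)$ be the OLS coefficient on $X$ in the regression of $Y$ on $(X,V_S)$.

\begin{assump}[Size of the search]\label{as}
The matrix $\Omega$ is fixed and, as $n\to\infty$,
\[
L:=\log(p/k)\to\infty,\qquad \frac{kL}{n}\to B\in(0,\infty),\qquad \frac{\log k}{\log p}\to b\in[0,1).
\]
\end{assump}

Thus $k=o(n)$ and there are $\binom pk=e^{Bn+o(n)}$ specifications. The case $b=0$ corresponds to superpolynomial pools and includes fixed $k$. If $b>0$, then $p=n^{1/b+o(1)}$ and $k$ is of order $n/\log n$. We write $c=b/(1-b)$ for the limit of $(\log k)/L$.

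\begin{thm}[Reach]\label{thm:reach}
Suppose Assumption \ref{as} holds.

\emph{(a)} $\max_S\Delta(\hat\alpha(S))\le\sinh B+o_P(1)$.

\emph{(b)} If $\Delta(\alpha)<\sinh B$, a rule using $O(np)$ operations achieves $\hat\alpha(S)\to\alpha$ in probability. The $t$-statistic of the $j$th coefficient, divided by $\sqrt n$, converges in probability to a constant with the sign of $\alpha_j$.
\end{thm}

To discuss detection, we must say what a hack is compared with. An \emph{honest study} has i.i.d.\ rows $(w_i,v_i)\in\R^{d+k}$ with $w_i\sim N(0,\Omega)$. The law of the controls $v_i$ given $w_i$ is arbitrary and may depend on $n$. In the pool of an honest study, the $k$ controls occupy uniformly random positions $S$, and the other $p-k$ columns are independent $N(0,I_n)$ noise. We consider two kinds of test:
\begin{itemize}
\item a \emph{record audit} sees the published data $\mathcal D_1=(W,V_S)$;
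\item a \emph{lineup audit} sees $\mathcal D_2=(W,X_A,S)$.
\end{itemize}

Which honest studies can be imitated by selection? The first answer needs neither normality nor linearity. For the next theorem only, let $W$ take values in any standard Borel space. Given $W$, let the pool columns be i.i.d.\ with any law $\nu_W$ on a standard Borel space $E$, and let $Q_W$ be the target law of the controls on $E^k$. Call $Q$ \emph{$(R,\delta)$-spread} if there is a kernel $\tilde Q_W\le Q_W$ with $\E\,\tilde Q_W(E^k)\ge1-\delta$ whose marginal on each nonempty $T\subseteq[k]$ is at most $R^{|T|}\nu_W^{\otimes T}$.

\begin{thm}[Forgery]\label{thm:general}
\emph{(a)} Suppose $Q$ is $(R,\delta)$-spread, $0<\varepsilon\le1$, and
\[
p\ge k\,\lceil 64R/\varepsilon^2\rceil\,(1+\lfloor\log_2k\rfloor).
\]
Then some rule brings the law of $(W,V_S)$ within total variation distance $\delta+\varepsilon$ of the target.

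\emph{(b)} Suppose $Q_W$ is exchangeable and some rule achieves distance at most $\delta$. Then $Q$ is $(ep/k,\delta)$-spread.
\end{thm}

\begin{remark}
Part (a) is a version of the spread lemma that reproduces a whole distribution, and its proof adapts that of \citet{mossel}. The factor $\log k$ is necessary. If $\nu$ is uniform on $[k]$, a uniformly random permutation is $(e,0)$-spread, yet collecting all $k$ values takes about $k\log k$ draws.
\end{remark}

We return to the Gaussian pool. Define $\tau_1,\tau_2\ge0$ by
\begin{equation}\label{eq:tau}
\tau_1^2=\frac{1-\sqrt b}{1+\sqrt b},\qquad
\tau_2^2=\begin{cases}\tau_1^2,&b\le1/4,\\[2pt] \dfrac{1-2b}{2(1-b)},&1/4<b<1/2,\\[6pt] 0,&b\ge1/2.\end{cases}
\end{equation}
Equivalently, $\tau_1=\sqrt{1+c}-\sqrt c$, and $\tau_2^2=\max\{0,(1-c)/2\}$ when $c>1/3$. For $i=1,2$ put
\begin{equation}\label{eq:Lambda}
\Lambda_i=\max\big\{s/\gamma:\ \gamma>0,\ \ 0\le s\le2B\tau_i^2,\ \ s+\psi(\gamma)\le2B\big\},\qquad r_i=r(\Lambda_i).
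\end{equation}
The maximum is explicit:
\begin{equation}\label{eq:closed}
\Lambda_i=\begin{cases}e^{2B}-1,&\text{if }2B\tau_i^2\ge1-e^{-2B},\\ 2B\tau_i^2/\gamma_i,&\text{otherwise, where }\gamma_i<1\text{ solves }\psi(\gamma_i)=2B(1-\tau_i^2).\end{cases}
\end{equation}
In particular $r_2\le r_1\le\sinh B$, and $r_1>0$.

\begin{thm}[Concealment]\label{thm:hide}
Suppose Assumption \ref{as} holds, $i\in\{1,2\}$ and $\Delta(\alpha)<r_i$. There are rules, and honest studies with jointly Gaussian rows and population coefficient $\alpha$ on $x$, such that the total variation distance between the hacked and honest laws of $\mathcal D_i$ tends to zero.

If $i=1$ and $\Delta(\alpha)<\sinh(B\tau_1^2)$, a rule using $O(np)$ operations achieves this.
\end{thm}

Consequently, an audit that accuses honest Gaussian studies with probability at most $5\%$ accuses this hacker with probability at most $5\%+o(1)$. This covers residual diagnostics, the bootstrap, cross-validation, splitting of the published sample, and reanalysis by any other estimator. For $i=2$ it also covers every variable selection method run on the pool.

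\begin{remark}
When $b=0$, we have $r_1=r_2=\sinh B$. For superpolynomial pools, every displacement below the reach can therefore be concealed from both audits. By \eqref{eq:closed}, the same holds for record audits and polynomial pools when $B$ is large enough.
\end{remark}

\begin{remark}
In \eqref{eq:Lambda}, the forged controls satisfy $\mathbf 1'v/\sqrt k=\sqrt s\,a'w+N(0,\gamma)$. The constraint $s+\psi(\gamma)\le2B$ is the total search budget. The constraint $s\le2B\tau_i^2$ keeps individual controls from standing out. When it is restrictive, $s+\gamma<1$ and the controls have negative correlations of order $1/k$. Their noise then partly cancels, which strengthens them jointly without strengthening any one of them.
\end{remark}

\begin{remark}
Our rules may depend on $\Omega$, but the hacker does not need this knowledge. For fixed $\gamma$, the construction in Appendix \ref{app:hide} involves $\Omega$ only through $m=\sqrt s\,a$, and its analysis uses only $\|Wm\|^2/n\to s$. The hacker can use $\hat m+\xi$, where $\hat m$ is $\sqrt n$-consistent and $\xi\sim N(0,n^{-1/2}I_d)$ is independent. The laws of $(W,\hat m+\xi)$ and $(W,m+\xi)$ differ by $o(1)$ in total variation. The output then imitates a mixture of honest studies whose coefficients tend to $\alpha$, which defeats the same audits.
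\end{remark}

\section{Numerical examples}\label{sec:num}

Table \ref{tab:radii} evaluates the three radii at $B=1/2$. For example, let $q=1$ and $\operatorname{corr}(x,y)=0.3$, so that a reversal requires a displacement above $0.314$. With $p=n^{3/2}$, the reversal is feasible but cannot be concealed. With $p=n^2$, it can be concealed from a record audit but not from a lineup audit. With $p=n^3$, it can be concealed from both. The negative statements follow from Section \ref{sec:detect}.

\begin{table}[ht]
\centering
\caption{Limiting radii for $B=1/2$, computed from \eqref{eq:closed}.}\label{tab:radii}
\begin{tabular}{lccccc}
\toprule
Pool size $p$&$n^{3/2}$&$n^2$&$n^3$&$n^4$&superpolynomial\\
\midrule
Reach, $\sinh B$&0.52&0.52&0.52&0.52&0.52\\
Hidden from record audits, $r_1$&0.23&0.32&0.41&0.45&0.52\\
Hidden from lineup audits, $r_2$&0&0&0.39&0.45&0.52\\
\bottomrule
\end{tabular}
\end{table}

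Theorem \ref{thm:reach} also explains why correlated regressors are easier to hack, an effect that \citet{huyang} observe but that their sufficient condition does not capture. Their simulation has two standardized regressors with correlation $\rho_x$, equal positive coefficients, $\sigma^2=0.5$ and target $\omega=(-1,1)$. Here $\Delta_\omega=\beta_1\sqrt{1-\rho_x^2}/\sigma$. For $k=1$ the critical pool size is $p^*=\exp(n\arsinh\Delta_\omega)$, to first order in the exponent. Table \ref{tab:hy} shows that $p^*$ orders their reported success rates correctly.

\begin{table}[ht]
\centering
\caption{Critical pool sizes, and the success rates reported by \citet{huyang} for $n=100$ and $p=10^8$.}\label{tab:hy}
\begin{tabular}{lcccccc}
\toprule
$(\beta_1,\rho_x)$&$(0.2,0.9)$&$(0.2,0.5)$&$(0.2,0.1)$&$(0.5,0.9)$&$(0.5,0.5)$&$(0.5,0.1)$\\
\midrule
$\log_{10}p^*$&5.3&10.5&12.1&13.2&25.2&28.5\\
Success (\%)&75.9&28.6&17.3&11.0&0.0&0.0\\
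\bottomrule
\end{tabular}
\end{table}

\section{Detecting SHAVE}\label{sec:detect}

Theorem \ref{thm:hide} has a converse. It holds for all selections at once, and it makes no distributional assumption on honest controls.

\begin{thm}[Detection]\label{thm:detect}
Suppose Assumption \ref{as} holds, $i\in\{1,2\}$ and $\varepsilon>0$. There is an audit based on $\mathcal D_i$ with the following properties.

\emph{(a)} The probability that it flags an honest study tends to zero, uniformly over all honest studies.

\emph{(b)} For the noise pool, with high probability it flags every $S$ with $\Delta(\hat\alpha(S))>r_i+\varepsilon$.
\end{thm}

Theorems \ref{thm:reach}, \ref{thm:hide} and \ref{thm:detect} give the following classification.

\begin{corollary}
Under Assumption \ref{as}, fix a sign pattern $\omega$ and $i\in\{1,2\}$.
\begin{enumerate}
\item If $\Delta_\omega>\sinh B$, then with high probability no selection produces $\omega$.
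\item If $r_i<\Delta_\omega<\sinh B$, then $\omega$ can be produced with diverging $t$-statistics, but with high probability an audit of $\mathcal D_i$ flags every selection that produces it.
\item If $\Delta_\omega<r_i$, then $\omega$ can be produced with diverging $t$-statistics so that no audit of $\mathcal D_i$ has asymptotic power above its level.
\end{enumerate}
\end{corollary}

If $b=0$, Theorem \ref{thm:detect} follows from Theorem \ref{thm:reach}(a) with the audit that never flags. We now describe the audits for $b>0$.

\subsection{Detection from the published data}

The \emph{score} of column $l$ is $z_l=\|P_WV_l\|$. Let $z_{(1)}\ge\dots\ge z_{(k)}$ be the scores of the published controls. Call the published data \emph{regular} if, for all $i\in[n]$ and $l,m\in S$,
\begin{equation}\label{eq:regular}
\max\{|v_{il}|,\|w_i\|,z_l\}\le\log n,\qquad
\Big\|\frac1n\sum_{j=1}^n(v_{jl}v_{jm}-1_{\{l=m\}})\,w_jw_j'\Big\|\le n^{-1/3}.
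\end{equation}
The auditor can check this condition, and with high probability every selection from the noise pool satisfies it. In a regular honest study, sampling error spreads out the upper scores.

\begin{prop}\label{prop:disp}
Suppose Assumption \ref{as} holds with $b>0$. Fix $\rho,u\in(0,1)$ and $\eta>0$. Uniformly over honest studies,
\[
\Prob\Big(\text{the data are regular and }\ \#\big\{l\in S: z_l\ge z_{(\lceil\rho k\rceil)}+u\sqrt{2\log k}\big\}<k^{1-u^2-\eta}\Big)\to0 .
\]
\end{prop}

The record audit flags the study if the data are regular and
\begin{equation}\label{eq:gap}
z_{(1)}-z_{(\lceil\rho k\rceil)}<u\sqrt{2\log k},
\end{equation}
where $\rho$ is small and $u$ is close to one. The statistic does not involve $p$. It works because a noise pool has no scores much above $\sqrt{2\log p}$. A hacker who needs many large scores cannot also supply the still larger ones that would accompany them in honest data.

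\subsection{Lineup detection using the whole pool}

For $b\le1/4$, the record audit already attains the lineup boundary. For $b>1/4$, take $\tau$ slightly above $\tau_2$. The lineup audit flags the study if the data are regular, $z_{(\lceil\rho k\rceil)}\ge\tau\sqrt{2L}$, and the pool shows no excess of scores above $2\tau\sqrt{2L}$. Appendix \ref{app:detect} gives the cutoff. Real controls add large scores to a pool, whereas selection only relabels scores that were already there.

This is a count of the higher criticism type, and \eqref{eq:tau} is a rescaling of the boundaries in \citet{ingster} and \citet{donoho}. By \eqref{eq:closed}, disclosure of the pool strictly shrinks the undetectable region exactly when $b>1/4$ and $2B\tau_2^2<1-e^{-2B}$. If $b\ge1/2$, it exposes every displacement bounded away from zero.

\section{Conclusion}\label{sec:concl}

Selecting noise variables can reproduce the entire joint distribution of a confounded study. For a Gaussian pool, we have found the exact range in which this is possible and tests that succeed everywhere beyond it. Disclosing the pool defeats the hacker when $p\le n^2$ and leaves the boundary unchanged when $p\ge n^4$. Inside the radius $r_2$, only outside information can help. New observations are one such source, since in a new sample the selected variables are again noise.

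Two questions remain open. For polynomial pools, our efficient rule is proved to evade record audits only up to $\sinh(B\tau_1^2)$, and we do not know whether $r_1$ is attainable in polynomial time. Also, the sharp radii and the power of the audits concern pools of independent noise. Theorem \ref{thm:general} applies more widely, but the radii for correlated pools, or for pools that contain real confounders, are unknown.

\appendix
\section*{Appendix}
Appendix \ref{app:geom} proves the deterministic facts, and Appendix \ref{app:noise} bounds what a noise pool can contain. Appendices \ref{app:pass}--\ref{app:hide} construct the hacker's rules. Appendix \ref{app:detect} analyzes the audits.

\section{Proof of Lemma \ref{lem:geom} and of formula (\ref{eq:closed})}\label{app:geom}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Replace $x$ by $\Sigma^{-1/2}x$ and $y$ by $(y-x'\beta)/\sigma$. Then $\Omega=I$ and $\Delta(\alpha)=\|\alpha\|$. The case $\alpha=0$ is trivial. Otherwise put $u=(\alpha'/\|\alpha\|,0)'$ and $\kappa=1+\lambda$, and let $e_d$ be the last basis vector.

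(a) Let $\alpha=\alpha(H)$ and $h=u'Hu$. The normal equations give $u'He_d=h\|\alpha\|$. Since $(I-H)(H-I/\kappa)\succeq0$,
\[
h^2(1+\|\alpha\|^2)=(u'Hu)^2+(e_d'Hu)^2\le u'H^2u\le(1+1/\kappa)h-1/\kappa .
\]
Divide by $h^2$ and maximize over $h$. This gives $1+\|\alpha\|^2\le(1+\kappa)^2/(4\kappa)=1+r(\lambda)^2$.

(b) Take $a=(\sqrt\kappa\,u-e_d)/\sqrt{1+\kappa}$. Then
\[
H_{xx}\alpha=\frac{2}{1+\kappa}\,\alpha,\qquad H_{xy}=\frac{\lambda}{\sqrt\kappa\,(1+\kappa)}\,\frac{\alpha}{\|\alpha\|}.
\]
These are equal because $\|\alpha\|=\lambda/(2\sqrt\kappa)$.
\end{proof}

For \eqref{eq:closed}, write $s=\lambda\gamma$. Then
\begin{equation}\label{eq:cost}
s+\psi(\gamma)=(1+\lambda)\gamma-1-\log\gamma\ge\log(1+\lambda),
\end{equation}
with equality at $\gamma=1/(1+\lambda)$. Without the upper bound on $s$, the maximum is therefore $e^{2B}-1$, attained at $s=1-e^{-2B}$. For smaller $s$, the best $\gamma$ is the root below one of $\psi(\gamma)=2B-s$. It satisfies $\gamma<e^{-2B}$, so $s+\gamma<1$. Along this curve the derivative of $\log(s/\gamma)$ in $s$ is $1/s-1/(1-\gamma)>0$. This proves \eqref{eq:closed}.

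\section{Limits of a noise pool}\label{app:noise}

For a selection $S$ and a unit vector $h\in\R^k$, put
\[
s(S,h)=\|P_WV_Sh\|^2/n,\qquad \gamma(S,h)=\|M_WV_Sh\|^2/n .
\]

\begin{lemma}\label{lem:noise}
For each $\varepsilon>0$, the noise pool satisfies the following with high probability.

\emph{(a)} $s(S,h)+\psi(\gamma(S,h))\le2B+\varepsilon$ for all $S$ and $h$.

\emph{(b)} $\sum_{l\in T}z_l^2\le(2+\varepsilon)|T|\log(p/|T|)$ for all $T\subseteq[p]$ with $1\le|T|\le k$.
\end{lemma}

\begin{proof}
(a) For fixed $(S,h)$, the variables $ns\sim\chi^2_d$ and $n\gamma\sim\chi^2_{n-d}$ are independent. By Stirling's formula, $\gamma$ has density $e^{o(n)}\gamma^{-d/2-1}e^{-n\psi(\gamma)/2}$, where the first factor does not depend on $\gamma$. Hence $\E\exp\{tn(s+\psi(\gamma))/2\}\le e^{o(n)}$ for each fixed $t\in(0,1)$. It follows that
\[
\Prob\{s+\psi(\gamma)>2B+\varepsilon/2\}\le e^{-n(B+\varepsilon/4)+o(n)} .
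\]
For fixed $N\ge2$, the unit sphere has a $1/N$-net with at most $(3N)^k=e^{o(n)}$ points. A union bound over the $\binom pk$ sets gives $s+\psi(\gamma)\le2B+\varepsilon/2$ at all net points, with high probability.

On this event, $(s,\gamma)$ lies in a fixed compact subset of $[0,\infty)\times(0,\infty)$ at all net points. Thus $\|V_S\|\le C\sqrt n$ with $C$ independent of $N$, so $\sqrt s$ and $\sqrt\gamma$ are $C$-Lipschitz in $h$. Taking $N$ large proves (a).

(b) The $z_l^2$ are i.i.d.\ $\chi^2_d$, and $\Prob(\chi^2_{dj}>x)\le C^je^{-x/(2+\varepsilon/2)}$ with $C=C(d,\varepsilon)$. There are at most $(ep/j)^j$ sets of size $j$, and $p/j\ge e^L$. The failure probability is therefore at most $\sum_{j\ge1}(eCe^{-\varepsilon'L})^j\to0$, where $\varepsilon'=\varepsilon/(4+\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reach}(a)]
Let $\lambda_S=\max_hs(S,h)/\gamma(S,h)$. Then $\|P_WP_{V_S}\|^2=\lambda_S/(1+\lambda_S)$, so
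\[
W'M_{V_S}W\preceq W'W\preceq(1+\lambda_S)\,W'M_{V_S}W .
\]
By Lemma \ref{lem:noise}(a) and \eqref{eq:cost}, $\max_S\lambda_S\le e^{2B}-1+o_P(1)$. The Frisch--Waugh--Lovell theorem gives $\hat\alpha(S)=\alpha(W'M_{V_S}W)$. Apply Lemma \ref{lem:geom}(a) with $W'W/n$ in place of $\Omega$. Since $W'W/n\to\Omega$ in probability,
\begin{equation}\label{eq:shift}
\Delta(\hat\alpha(S))\le r(\lambda_S)+o_P(1)\quad\text{uniformly in }S .
\end{equation}
Finally, $r(e^{2B}-1)=\sinh B$.
\end{proof}

\begin{lemma}\label{lem:many}
Fix $i\in\{1,2\}$ and $\varepsilon>0$. For every sufficiently small $\delta>0$, with high probability, every $S$ with $\Delta(\hat\alpha(S))>r_i+\varepsilon$ satisfies
\[
z_{(\lceil\delta^2k\rceil)}\ge(\tau_i+\delta)\sqrt{2L}.
\]
\end{lemma}

\begin{proof}
Relax both upper bounds in \eqref{eq:Lambda} by $\varepsilon'$. The feasible sets are compact and nested, so the maximum decreases to $\Lambda_i$ as $\varepsilon'\downarrow0$. Also $s(S,h)\le n^{-1}\sum_{l\in S}z_l^2$. By Lemma \ref{lem:noise}(a) and \eqref{eq:shift}, if $\delta$ is small, then with high probability every $S$ in question has
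\[
\sum_{l\in S}z_l^2\ge2(\tau_i+2\delta)^2kL .
\]
Let $T=\{l\in S:z_l\ge(\tau_i+\delta)\sqrt{2L}\}$. Subtracting the contribution of $S\setminus T$ and using Lemma \ref{lem:noise}(b) gives
\[
6\delta^2kL\le\sum_{l\in T}z_l^2\le3|T|\{L+\log(k/|T|)\}\le3|T|L+3k .
\]
Since $L\to\infty$, we get $|T|\ge\delta^2k$ for large $n$.
\end{proof}

\section{The one-pass rule}\label{app:pass}

We prove Theorem \ref{thm:reach}(b) and the last assertion of Theorem \ref{thm:hide}. The rule combines rejection sampling with successive residual updates, the latter as in the encoder of \citet{venk}.

If $\alpha=\beta$, any fixed selection works. Otherwise let $r(\lambda)=\Delta(\alpha)$, and take $a$ and $H$ from Lemma \ref{lem:geom}(b). Put
\[
\iota=\tfrac12\log(1+\lambda),\qquad \tau^2=\iota/B<1,
\]
and define $\varrho\in(0,1)$ by $(1-\varrho^2)^k=1/(1+\lambda)$. Then $n\iota/k=(\tau^2+o(1))L$ and $n\varrho^2\le2n\iota/k$. In this appendix, $V_1,\dots,V_k$ denote the controls in order of selection.

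\paragraph{The honest study.} Let $U_0=Wa$ and, with fresh $g_l\sim N(0,I_n)$,
\begin{equation}\label{eq:rec}
V_l=\varrho U_{l-1}+\sqrt{1-\varrho^2}\,g_l,\qquad U_l=\frac{U_{l-1}-\varrho V_l}{\sqrt{1-\varrho^2}} .
\end{equation}
The map $(U_{l-1},g_l)\mapsto(V_l,U_l)$ is orthogonal. Hence $V_1,\dots,V_l,U_l$ are independent $N(0,I_n)$ vectors for each $l$. Moreover, $U_0$ is a linear combination of $V_1,\dots,V_k$ plus $(1+\lambda)^{-1/2}U_k$. The controls depend on $w$ only through $a'w$, so $\Cov(w\mid v)=H$ and the population coefficient is $\alpha$.

The matrix $W'M_VW$ is Wishart with $n-k$ degrees of freedom and scale $H$. Thus $\hat H=W'M_VW/n$ leaves any fixed neighborhood of $H$ with probability exponentially small in $n$.

Let $f_l$ be the conditional density of $V_l$ given the past, relative to $\nu=N(0,I_n)$. Under \eqref{eq:rec},
\begin{equation}\label{eq:fl}
\log f_l(V_l)=n\iota/k+\tfrac12(\|V_l\|^2-\|g_l\|^2).
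\end{equation}

\paragraph{The rule.} Fix $\eta,\zeta>0$ with $(1+\zeta)\tau^2<1-\eta$, and put $K=e^{(1-\eta)L}$. Split the pool into $k$ blocks of size $M=\lfloor p/k\rfloor$. In block $l$, accept each candidate $V$ with probability $\min\{1,f_l(V)/K\}$. Select the first accepted candidate, or any candidate if none is accepted. Then update $U_l$ by the second formula in \eqref{eq:rec}. Each candidate costs $O(n)$ operations.

An accepted column has density $\min(f_l,K)/m_l$, where $m_l=\int\min(f_l,K)\,d\nu\le1$. Call $U_{l-1}$ \emph{good} if $\|U_{l-1}\|^2\le(1+\zeta)n$. Given a good $U_{l-1}$, the variable \eqref{eq:fl} has honest mean at most $(1+\zeta)n\iota/k$ and variance $O(L)$. By Chebyshev's inequality, $m_l\ge1/2$ for large $n$. The block then has no acceptance with probability at most $e^{-M/(2K)}$. This is $o(1/k)$, because $\log k=O(L)$.

\paragraph{Proof of Theorem \ref{thm:reach}(b).} Restrict the law of $(W,V_1,\dots,V_l)$ under the rule to the event that $U_0,\dots,U_{l-1}$ are good and the first $l$ blocks have acceptances. This restricted law is at most $2^l$ times the honest law, and $2^l\le2^k=e^{o(n)}$. Under the honest law, a bad $U_l$ and a fixed deviation of $\hat H$ have exponentially small probability. Summing over the first bad index shows that $\hat H\to H$ in probability under the rule as well. Hence $\hat\alpha\to\alpha$, and the $j$th $t$-statistic divided by $\sqrt n$ tends to
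\[
\alpha_j\big\{(H_{yy}-H_{yx}\alpha)(H_{xx}^{-1})_{jj}\big\}^{-1/2}.
\]

\paragraph{Concealment.} Suppose $\Delta(\alpha)<\sinh(B\tau_1^2)$. Then $\tau<\tau_1$, that is, $\tau^2+2\tau\sqrt c<1$. Consider paths with all states good and all $f_l(V_l)\le K$. On these paths, the density of the rule's output relative to the honest law is at least $(1-e^{-M/(2K)})^k=1-o(1)$. It therefore suffices to show that $\Prob\{f_l(V_l)>K\}=o(1/k)$ under the honest law.

Unconditionally, the last term in \eqref{eq:fl} is distributed as $\varrho\sum_{j\le n}G_jG_j'$, with all factors independent standard normal. Its moment generating function at $t$ is $(1-t^2\varrho^2)^{-n/2}$. This is at most $\exp\{(t^2\tau^2+o(1))L\}$ for fixed $t\in(0,1)$, and for every fixed $t>0$ if $k\to\infty$. Hence
\[
\Prob\{f_l(V_l)>K\}\le\exp\big[-L\{t(1-\eta-\tau^2)-t^2\tau^2+o(1)\}\big].
\]
If $c=0$, a small $t$ makes the expression in braces positive. If $c>0$, then $k\to\infty$, and the best $t$ makes it $(1-\eta-\tau^2)^2/(4\tau^2)+o(1)$. This exceeds $c$ for small $\eta$. Since $k=e^{(c+o(1))L}$, the claim follows in both cases. \qed

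\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\paragraph{Part (b).} Permute $S$ uniformly at random. By exchangeability of the target, this does not increase the distance. Let $P^*_W$ be the resulting conditional law of $V_S$. Given the data, any particular $j$-tuple of indices occupies $j$ specified positions of $S$ with probability at most $1/(k)_j$. Each $j$-dimensional marginal of $P^*_W$ is therefore at most $\{(p)_j/(k)_j\}\nu_W^{\otimes j}$. Since $(k)_j\ge(k!)^{j/k}\ge(k/e)^j$, the measure $\tilde Q_W=\min(P^*_W,Q_W)$ has the required properties.

\paragraph{Part (a).} Condition on $W$ and drop it from the notation. All kernels below can be chosen jointly measurable in $W$. Put $M=\lceil64R/\varepsilon^2\rceil$ and $N=1+\lfloor\log_2k\rfloor$. Arrange part of the pool in disjoint arrays $G^1,\dots,G^N\in E^{k\times M}$.

Independently of the pool, draw $V^0$ from $\tilde Q$, setting $V^0=\dagger$ with the missing probability. A \emph{fragment} is a pair $(J,v_J)$ with $J\subseteq[k]$ and $v_J\in E^J$. Let $F^0=([k],V^0)$, or the empty fragment if $V^0=\dagger$. Using only $V^0$, $G^1,\dots,G^i$ and fresh randomness, we construct $V^i$ and a fragment $F^i$ with index set $J^i$ such that:
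\begin{enumerate}
\item[(i)] $V^i$ has the law of $V^0$;
\item[(ii)] $F^i$ is a restriction of $F^0$;
\item[(iii)] unless $V^i=\dagger$, it agrees with $F^i$ on $J^i$, and each other coordinate $V^i_j$ occurs in row $j$ of one of $G^1,\dots,G^i$.
\end{enumerate}

\emph{One round.} Condition on $\mathcal G=(G^1,\dots,G^i)$ and write $F^i=(J,v_J)$. By (ii) and the independence of $V^0$ and $\mathcal G$, for nonempty $T$,
\[
\Prob(T\subseteq J,\ v_T\in\cdot\mid\mathcal G)\le R^{|T|}\nu^{\otimes T}.
\]
So $F^i$ has a conditional density $f$ with respect to $\sum_J\nu^{\otimes J}$, and almost everywhere
\begin{equation}\label{eq:corr}
\sum_{J'\supseteq T}\int f(J',v_{J'})\,d\nu^{\otimes(J'\setminus T)}\le R^{|T|}.
\end{equation}
For each $j\in J$, choose $s_j\in[M]$ uniformly. In a copy of $G^{i+1}$, overwrite the entry $(j,s_j)$ by $v_j$, and call the result $U$. Write $U_s=(U_{j,s_j})_{j\in J}$. The triple $(J,s,U)$ has density $M^{-|J|}f(J,U_s)$ relative to counting measure times $\nu^{\otimes kM}$. Hence $U$ has density
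\[
Z(U)=\sum_{J'}\sum_{s'\in[M]^{J'}}M^{-|J'|}f(J',U_{s'}).
\]
Draw $(J',s')$ with probability proportional to its term in this sum. This is a draw from the posterior, so $F'=(J',U_{s'})$ has the same conditional law as $F^i$. Draw $V^{i+1}$ from the conditional law of $V^i$ given $(\mathcal G,F^i)$, evaluated at $(\mathcal G,F')$. Then $(\mathcal G,F',V^{i+1})$ has the law of $(\mathcal G,F^i,V^i)$.

Let $F^{i+1}$ be the restriction of $F^i$ to the \emph{agreement set}
\[
J^{i+1}=\{j\in J\cap J':s_j=s_j'\}.
\]
Properties (i) and (ii) are clear. For (iii), the coordinates of $V^{i+1}$ outside $J'$ occur in earlier arrays. Those in $J'\setminus J^{i+1}$ are entries of $G^{i+1}$ that were not overwritten. The rest agree with $F^{i+1}$.

\emph{The fragment halves.} Let $\ell=\lfloor k/2^i\rfloor\ge1$. Let $Z^*$ be the part of $Z(U)$ coming from terms whose agreement set has more than $\ell/2$ elements. Condition also on $(J,v_J,s)$. In a term with agreement set $T$, the entries indexed by $J'\setminus T$ are fresh draws from $\nu$, and there are at most $M^{|J'\setminus T|}$ choices for their positions. By \eqref{eq:corr}, the terms with agreement set $T$ have total expectation at most $(R/M)^{|T|}$. When $|J|\le\ell$, the conditional expectation of $Z^*$ is thus at most
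\[
2^\ell(R/M)^{(\ell+1)/2}\le y^2,\qquad y:=(\varepsilon/4)^{(\ell+1)/2}.
\]
Since $Z$ is the density of $U$, we have $\Prob\{Z(U)\le y\}\le y$. Therefore
\[
\Prob(|J^i|\le\ell,\ |J^{i+1}|>\ell/2)=\E\big[1_{\{|J|\le\ell\}}Z^*/Z\big]\le2y .
\]
The values of $\ell$ are distinct in different rounds, and $\sum_{\ell\ge1}2(\varepsilon/4)^{(\ell+1)/2}\le\varepsilon$. Hence $J^N=\emptyset$ with probability at least $1-\varepsilon$.

\emph{The rule.} Given the pool, draw $V^N$ from its conditional law. If each $V^N_j$ occurs in row $j$ of some array, report these $k$ distinct positions. Otherwise report any list. Replacing $\dagger$ by a draw from the normalized measure $Q-\tilde Q$ turns $V^N$ into an exact sample from $Q$. After averaging over $W$, this sample differs from $V_S$ with probability at most $\delta+\varepsilon$. \qed

\section{Proof of Theorem \ref{thm:hide}}\label{app:hide}

The assertion about running time was proved in Appendix \ref{app:pass}. If $\alpha=\beta$, a uniformly random selection works. Otherwise $\Delta(\alpha)=r(\lambda)$ with $0<\lambda<\Lambda_i$. Take $\gamma\le1$ from a maximizer in \eqref{eq:Lambda}, and put
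\[
s=\lambda\gamma,\qquad\tau^2=\frac{s}{2B},\qquad\varphi=\frac{\psi(\gamma)}{2B}.
\]
Then $\tau<\tau_i$ and $\tau^2+\varphi<1$. With $a$ from Lemma \ref{lem:geom}(b), define the honest study by
\[
v\mid w\ \sim\ N\Big(\sqrt{s/k}\,(a'w)\mathbf 1,\ \ I_k-\frac{1-\gamma}{k}\mathbf 1\mathbf 1'\Big).
\]
Here $\mathbf 1'v/\sqrt k=\sqrt s\,a'w+N(0,\gamma)$, and the contrasts of $v$ are independent of $(w,\mathbf 1'v)$. Since $s/(s+\gamma)=\lambda/(1+\lambda)$, the matrix $\Cov(w\mid v)$ is \eqref{eq:H}. The population coefficient is therefore $\alpha$.

\subsection{Likelihood ratios of subsets}

Condition on $W$ and put $U=Wa$. Index the honest controls by $[k]$. For $T\subseteq[k]$ with $|T|=j\ge1$, put $\theta=j/k$ and $\sigma_j^2=1-(1-\gamma)\theta$. Then
\[
j^{-1/2}\sum_{l\in T}V_l=\sqrt{s\theta}\,U+\sigma_jg_T,\qquad g_T\sim N(0,I_n).
\]
The orthonormal contrasts within $T$ are standard normal and independent of this sum. So the density $f_T$ of $V_T$ relative to pure noise satisfies
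\begin{equation}\label{eq:fT}
\log f_T=\frac n2\psi(\sigma_j^2)+\frac{s\theta}2\|U\|^2+\frac{1-\sigma_j^2}{2}(n-\|g_T\|^2)+\sigma_j\sqrt{s\theta}\,\|U\|\,\zeta_T,
\end{equation}
where $\zeta_T=U'g_T/\|U\|$ is standard normal.

Put $x_j=j\{\log(ek/j)+\sqrt L\}$, and let $\mathcal E_T$ be the event
\[
\|U\|^2\le(1+n^{-1/4})n,\qquad\zeta_T\le\sqrt{2x_j},\qquad n-\|g_T\|^2\le2\sqrt{nx_j}.
\]
It depends only on $(W,V_T)$. By the standard normal and chi-square tail bounds, each of the last two conditions fails with probability at most $e^{-x_j}$. Since $\sum_j\binom kje^{-x_j}\le\sum_je^{-j\sqrt L}\to0$, the event $\mathcal E=\bigcap_T\mathcal E_T$ has probability tending to one.

Put $\ell_j=\log(k/j)/L$, so that $0\le\ell_j\le c+o(1)$. Uniformly in $j$,
\[
n\theta=(1+o(1))\,jL/B,\qquad x_j=(\ell_j+o(1))\,jL,\qquad x_j\le k(1+\sqrt L)=o(n).
\]
The series $\psi(1-x)=\sum_{m\ge2}x^m/m$ gives $\psi(\sigma_j^2)\le\theta^2\psi(\gamma)$. On $\mathcal E_T$, the third term of \eqref{eq:fT} is at most $\theta\sqrt{nx_j}=o(jL)$. Hence on $\mathcal E_T$, uniformly in $T$,
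\begin{equation}\label{eq:key}
\frac{\log f_T}{jL}\le\tau^2+\theta\varphi+2\tau y_T+o(1),\qquad y_T:=\frac{\max(\zeta_T,0)}{\sqrt{2jL}}\le\sqrt{\ell_j}+o(1).
\end{equation}
Let $\tilde f=f_{[k]}1_{\mathcal E}$. It is symmetric in the columns, and its marginal densities satisfy $\tilde f_T\le f_T1_{\mathcal E_T}$.

\subsection{Record audits}

Since $\tau<\tau_1$, we can fix $\theta_0>0$ with $\tau^2+2\tau\sqrt c+\theta_0\varphi<1$. This controls \eqref{eq:key} when $\theta<\theta_0$. When $\theta\ge\theta_0$, we have $\ell_j=o(1)$ and the bound is at most $\tau^2+\varphi+o(1)$. So for some $\eta>0$ and all large $n$,
\[
\tilde f_T\le e^{(1-\eta)L|T|}\quad\text{for all nonempty }T .
\]
The honest law is therefore $(e^{(1-\eta)L},o(1))$-spread. Since $p/k=e^L$ and $\log k=O(L)$, Theorem \ref{thm:general}(a) applies with $\varepsilon=e^{-\eta L/4}$. This proves the case $i=1$.

\subsection{Lineup audits}

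We may assume $c<1$, since otherwise $r_2=0$. The honest law of $(W,X_A)$ has density
\[
\mathcal L=\frac1{(p)_k}\sum_Sf_{[k]}(V_S)
\]
relative to its law under pure noise, where the sum is over lists. Let the hacker draw $S$ with probability proportional to $f_{[k]}(V_S)$. This is also the conditional law of $S$ in the honest study. The two laws of $\mathcal D_2$ are therefore at distance $\frac12\E|\mathcal L-1|$, where the expectation is under pure noise.

Define $\tilde{\mathcal L}$ in the same way from $\tilde f$. Then $0\le\tilde{\mathcal L}\le\mathcal L$ and $\E\tilde{\mathcal L}\to1$. It suffices to show $\E\tilde{\mathcal L}^2\le1+o(1)$. Two independent uniform lists share exactly $j$ indices with probability at most $\binom kj(k/p)^j$. Integrating out the columns that they do not share gives
\begin{equation}\label{eq:second}
\E\tilde{\mathcal L}^2\le1+\sum_{j=1}^ke^{jL(\ell_j-1+o(1))}\ \E_{\rm honest}\big[f_{[j]}1_{\mathcal E_{[j]}}\big].
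\end{equation}
For a standard normal $\zeta$ and $t,h\ge0$,
\[
\E\big[e^{t\max(\zeta,0)}1_{\{\zeta\le h\}}\big]\le2\exp\Big\{\max_{0\le y\le h}(ty-y^2/2)\Big\}.
\]
Indeed, with $y=\min(t,h)$, the integrand is at most $1+e^{(t-y)h+y\zeta}$. Combining this with \eqref{eq:key}, the $j$th term of \eqref{eq:second} is at most $\exp\{jL(\Psi(\tau,\ell_j)+\theta\varphi+o(1))\}$, where
\[
\Psi(\tau,\ell)=\ell-1+\tau^2+\max_{0\le y\le\sqrt\ell}(2\tau y-y^2)
=\begin{cases}\ell-1+2\tau^2,&\tau\le\sqrt\ell,\\ \tau^2+2\tau\sqrt\ell-1,&\tau>\sqrt\ell .\end{cases}
\]
This function is continuous, nondecreasing in $\ell$ and strictly increasing in $\tau$. Moreover $\Psi(\tau_2,c)=0$, by the second branch if $c\le1/3$ and by the first if $c>1/3$.

We can therefore fix $\theta_0>0$ with $\Psi(\tau,c)+\theta_0\varphi<0$. This controls the terms with $\theta<\theta_0$. For $\theta\ge\theta_0$ we have $\ell_j=o(1)$, and $\Psi(\tau,0)+\varphi=\tau^2+\varphi-1<0$. So the sum in \eqref{eq:second} is at most $\sum_{j\ge1}e^{-\eta jL}\to0$ for some $\eta>0$. \qed

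\section{Proofs of Proposition \ref{prop:disp} and Theorem \ref{thm:detect}}\label{app:detect}

Throughout, $b>0$, so $\log k\sim\log n$ and $p$ is polynomial in $n$. We use the following special case of \citet[Proposition 2.1]{cck}. Take $n\ge4$ i.i.d.\ centered vectors in $\R^m$, $m\ge3$, whose coordinates are bounded by $K\ge1$ and have variances in $[1/2,2]$. Their sum divided by $\sqrt n$, and a centered Gaussian vector with the same covariance, give every rectangle probabilities that differ by at most
\begin{equation}\label{eq:cck}
C\{K^2\log^7(mn)/n\}^{1/6},
\end{equation}
where $C$ is absolute.

\begin{proof}[Proof of Proposition \ref{prop:disp}]
All bounds below are uniform over honest studies. Index the controls by $[k]$, and let $\mathcal R$ be the event \eqref{eq:regular}. Define
\[
\xi_{il}=v_{il}\,\Omega^{-1/2}w_i\,1\{\max_m|v_{im}|\le\log n,\ \|w_i\|\le\log n\},\qquad
Z_l=n^{-1/2}\sum_{i=1}^n\xi_{il},\qquad\mu_l=\E Z_l .
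\]
The $\xi_{il}$ are i.i.d.\ in $i$ and are $O(\log^2n)$ in norm.

\emph{Step 1: regularity forces nearly uncorrelated scores.} Let $\mathcal H$ be the event that, for all $l,m$,
\[
\|Z_l-\mu_l\|\le\log^3n,\qquad
\Big\|\frac1n\sum_i\xi_{il}\xi_{im}'-\E\xi_{1l}\xi_{1m}'\Big\|\le n^{-1/3},\qquad
\|W'W/n-\Omega\|\le n^{-1/3}.
\]
Hoeffding's inequality and a union bound handle the first two conditions, and Chebyshev's inequality handles the third. Thus $\Prob(\mathcal H)\to1$. If $\mathcal R\cap\mathcal H$ is empty, we are done.

On $\mathcal R\cap\mathcal H$ the truncation is inactive, so $z_l^2=Z_l'\Omega^{1/2}(W'W/n)^{-1}\Omega^{1/2}Z_l$. It follows that $\max_l|z_l-\|Z_l\||=o(1)$ there. The existence of a single outcome in $\mathcal R\cap\mathcal H$ implies the deterministic bounds
\begin{equation}\label{eq:cov}
\|\mu_l\|\le2\log^3n,\qquad\|\Cov(\xi_{1l},\xi_{1m})-1_{\{l=m\}}I_d\|=O(n^{-1/3}).
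\end{equation}
Here we used $\E\xi_{1l}=\mu_l/\sqrt n$.

\emph{Step 2: an upper bound on $z_{(\lceil\rho k\rceil)}$.} Let $\mathcal I$ index the $\lceil\rho k/2\rceil$ largest values of $\|\mu_l\|$, and let $\mu_*$ be the smallest of these values. By \eqref{eq:cov} and Markov's inequality, with high probability fewer than $\rho k/4$ indices have $\|Z_l-\mu_l\|>(\log k)^{1/4}$. One of the $\lceil\rho k\rceil$ largest scores then belongs neither to such an index nor to $\mathcal I$. On $\mathcal R\cap\mathcal H$, this gives
\begin{equation}\label{eq:quant}
z_{(\lceil\rho k\rceil)}\le\mu_*+(\log k)^{1/4}+o(1).
\end{equation}

\emph{Step 3: many scores are much larger.} For $l\in\mathcal I$, choose a unit vector $h_l$ with $h_l'\mu_l=\|\mu_l\|$, and put $G_l=h_l'(Z_l-\mu_l)$. Then $\|Z_l\|\ge\mu_*+G_l$. Fix $u<u_1<u_2<1$ with $u_2^2<u^2+\eta$. Form $\lfloor|\mathcal I|/m\rfloor$ disjoint groups of size $m=\lceil k^{u_2^2}\rceil$ within $\mathcal I$.

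For each group, \eqref{eq:cck} with $K=O(\log^2n)$ lets us replace the $G_l$ by Gaussian variables, at a cost of $o(1)$ in the distribution function of their maximum. By \eqref{eq:cov}, these variables have variances $1+O(n^{-1/3})$ and correlations $O(n^{-1/3})$. After standardization, Slepian's inequality compares them with an equicorrelated family. Their maximum is therefore at least $(1-o_P(1))\sqrt{2\log m}$.

So each group contains an index with $G_l\ge u_1\sqrt{2\log k}$, with probability $1-o(1)$ uniformly over groups. By Markov's inequality, with high probability at least half of the groups do. For large $n$ this gives at least $k^{1-u^2-\eta}$ indices. On $\mathcal R\cap\mathcal H$, by \eqref{eq:quant}, each of them has $z_l\ge z_{(\lceil\rho k\rceil)}+u\sqrt{2\log k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:detect}]
With high probability, the noise pool satisfies \eqref{eq:regular} for all $l,m\in[p]$. The first condition follows from Gaussian and chi-square tails. For the second, condition on $W$ with $\max_i\|w_i\|\le\log n$. Bernstein's inequality bounds the failure probability for one pair by $C\exp(-n^{1/3}/(C\log^4n))$, and there are polynomially many pairs.

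Take a small $\delta\in(0,1)$ as in Lemma \ref{lem:many}, and put $\rho=\delta^2$.

\emph{Record audit.} Assume $\delta<\sqrt c$ and use \eqref{eq:gap} with $u=1-\delta/(2\sqrt c)$. If a study is flagged, the count in Proposition \ref{prop:disp} is zero. This proves (a).

For the noise pool, Lemma \ref{lem:noise}(b) gives $\max_{l\le p}z_l\le(\sqrt{1+c}+o_P(1))\sqrt{2L}$. By Lemma \ref{lem:many}, with high probability every $S$ with $\Delta(\hat\alpha(S))>r_1+\varepsilon$ has
\[
z_{(1)}-z_{(\lceil\rho k\rceil)}\le\big(\sqrt{1+c}-\tau_1-\delta+o_P(1)\big)\sqrt{2L}
=\big(1-\delta/\sqrt c+o_P(1)\big)\sqrt{2\log k}.
\]
This proves (b). The same audit settles $i=2$ when $c\le1/3$.

\emph{Lineup audit for $c>1/3$.} Put $\tau=\tau_2+\delta$. For small $\delta$ we have $(1-c)/2<\tau^2<c$. Let
\[
\pi=\Prob(\chi^2_d\ge8\tau^2L)=e^{-(4\tau^2+o(1))L},\qquad D=k\,e^{-(\tau^2+\eta)L},
\]
where $0<\eta<\min\{3\tau^2,\ \tau^2-(1-c)/2\}$. Since $k=e^{(c+o(1))L}$ and $p=ke^L$, both $k\pi$ and $\sqrt{p\pi}$ are $o(D)$.

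Let $N$ count the scores in the whole pool that are at least $2\tau\sqrt{2L}$. The audit flags the study if the data are regular and
\[
z_{(\lceil\rho k\rceil)}\ge\tau\sqrt{2L},\qquad N\le p\pi+D/2 .
\]
For the noise pool, $N$ is binomial with parameters $(p,\pi)$. The last condition then holds with high probability, whatever $S$ is. Lemma \ref{lem:many} now gives (b).

In an honest study, the $p-k$ noise columns contribute at least $p\pi-D/4$ to $N$ with high probability. Apply Proposition \ref{prop:disp} with $u$ slightly above $\tau/\sqrt c<1$ and a sufficiently small slack in the exponent. Outside an event of uniformly vanishing probability, regularity and $z_{(\lceil\rho k\rceil)}\ge\tau\sqrt{2L}$ imply that the controls contribute at least $D$ more. Then $N>p\pi+D/2$, and the study is not flagged. This proves (a).
\end{proof}

\end{document}
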